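# A Complete Class of Algorithms for the Selection of Learning Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A player deploys $M$ contextual bandit algorithms, the learning experts, on one i.i.d. problem with $K$ actions. It wants to do almost as well over $T$ rounds as the best of them would do alone, and it may share observations between them in any way. We determine which regret guarantees are attainable. We give a polynomial-time algorithm tuned by two quantities: the length of a uniform exploration phase, and a regret budget for each expert. We prove that every selection algorithm is matched by one tuning of it, simultaneously for all experts and all regret curves, up to a universal constant factor and an additive $O(\sqrt{KT\log(MT)})$. Thus the evaluation of learning experts can always be shared at a cost logarithmic in $M$, whereas in the worst case their training can be shared only through uniform exploration. For experts whose own regret is at most $B$, the minimax regret is of order $\min\{T,MB,\sqrt{KBT}\}$, up to the same additive term. For experts with regret $\sqrt T$ it is of order $\min\{\sqrt{MT},K^{1/3}T^{2/3}\}$. The theorem also gives the price of not knowing these curves.**

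## I. INTRODUCTION

In the *contextual bandit problem* [1], a player repeatedly sees a context, plays one of $K$ actions, and observes the reward of that action only. The learning algorithm and the parameters that suit an application are rarely known before deployment. Allesiardo and Féraud [2] therefore proposed to deploy $M$ candidates, called *learning experts*, and to select among them while they learn.

They singled out two features of a learning curve: the number $n$ of samples needed to converge, and the area $B$ above the curve, called the *budget*. Their algorithm LTEE trains all experts together during a non-adaptive exploration phase whose length is set by $n$. Their algorithm LEE eliminates an expert once it has fallen behind by more than its budget. They left lower bounds in terms of the budget open.

Other work on this problem follows two lines. The first treats each expert as an arm, which learns only from the rounds where it is selected. It includes CORRAL [3], its stochastic variant [4], regret balancing ([5], [6]) and rate-adaptive selection [7]. Comparing experts as arms costs at least $\sqrt{MT}$ in the worst case, however fast they learn. For $M$ *fixed* policies, $\sqrt{KT\log M}$ is enough ([8], [9]).

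The second line shares observations. With forced uniform exploration, the dependence on $M$ becomes logarithmic, but a $\sqrt T$ rate degrades to $T^{2/3}$ [10]. Agarwal et al. [3] asked whether this loss is necessary. It has been avoided for particular linear bandit algorithms by using their internal structure ([11], [12]). Sharing also helps in experiments [13].

Neither line says what the best use of shared observations is. The known trade-offs between guarantees concern fixed arms [14], nested policy classes [15], or experts treated as arms [4].

*Our contribution:* We describe each expert only by the regret it would have if it ran alone. In this setting we show that the two mechanisms of [2] are, up to constants, the only ones.

- In Section III we give the algorithm LAE. It pays $O(Kn)$ to take all experts through their first $n$ steps, and $O(B_m)$ to let expert $m$ spend a budget $B_m$. All comparisons between experts together cost a further $O(\sqrt{KT\log(MT)})$. No stability or off-policy property of the experts is needed.
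- In Section IV we show that every selection algorithm implicitly chooses $n,B_1,\dots,B_M$ and pays for them. This holds even if it reads the code of the experts and has unlimited computing time.
- In Section V we deduce the minimax regret for known curves and the optimal trade-off for unknown ones.

The gain over both earlier lines can be polynomial. Take $K=2$ and $M=T^{1/4}$ experts with budget $B=T^{1/4}$, and ignore logarithms. Treating experts as arms gives regret $T^{5/8}$, and so does uniform exploration followed by EXP4. LAE gives $T^{1/2}$.

## II. SELECTION OF LEARNING EXPERTS PROBLEM

Let $K\ge2$ and $M\ge2$. At round $t\le T$, a context $x_t$ and a reward vector $y(t)\in[0,1]^K$ are drawn from an unknown distribution $D$, independently of the past. The player sees $x_t$, plays $k_t$ and observes $y_{k_t}(t)$. A policy $\pi$ gives probabilities $\pi(k|x)$, and its mean reward is
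$$\mu(\pi)=\mathbb E_D\sum_k\pi(k|x)\,y_k .$$

An expert maps a random seed and a list of observations (context, action, reward) to a policy. In its *solo run*, expert $m$ plays every round itself. We write $\pi_{m,s}$ for its policy at step $s$, and $\mu_m(s)=\mu(\pi_{m,s})$.

*Definition 1:* A *regret curve* is a function $R:\{1,\dots,T\}\to[0,\infty)$ such that $R(1)\le1$, $R(s)$ is nondecreasing and $R(s)/s$ is nonincreasing. Expert $m$ *reaches* $\mu\in[0,1]$ *along* $R$ if, with probability at least $1-1/T$, its solo run satisfies
$$\sum_{i=1}^s(\mu-\mu_m(i))\le R(s)\qquad\text{for all }s\le T .$$

A budget $B$ corresponds to $R(s)=\min(s,B)$. A fixed policy reaches its mean reward along $R=0$.

A *selection algorithm* is any strategy of the player. It may depend on $K$, $T$ and the full description of the experts, but not on $D$.

*Definition 2:* The *regret profile* of a selection algorithm is
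$$\rho_m(R)=\sup\Big\{T\mu-\mathbb E\sum_{t=1}^Ty_{k_t}(t)\Big\}.$$
The supremum is over all lists of $M$ experts, all $D$ and all $\mu$ such that expert $m$ reaches $\mu$ along $R$.

Clearly $\rho_m(R)\ge\rho_m(0)\ge0$. The profile records every guarantee of the form "if this expert learns this fast, then the regret is at most that". It covers algorithms designed for known curves, for unknown curves, or in favour of one expert.

Throughout, we set
$$L=\lceil100\log(2MT)\rceil,\qquad \Lambda=\sqrt{KTL}.$$
We assume $KL\le T$, since otherwise $\Lambda$ exceeds every possible regret. When $M\ge K$, a regret of order $\sqrt{KT}$ is unavoidable even for experts that play constant actions [8]. The letters $c,C,C'$ denote positive universal constants, and $0/0=0$.

## III. SELECTION OF LEARNING EXPERTS AS A LEARN, AUDIT AND EXPLOIT APPROACH

*Definition 3:* A *tuning* consists of an integer $n\ge\Lambda/K$ and integers $B_1,\dots,B_M$, each either zero or at least $L$. Let $s_m(R)$ be the largest $s\le T$ such that $s\le n$ or $R(s)\le B_m$. The *cost* of the tuning is
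$$U_m(R)=T\,\frac{R(s_m(R))}{s_m(R)}+Kn+\sum_{m'\ne m}B_{m'} .\tag{1}$$

The number $s_m(R)$ says how far the tuning takes expert $m$ along its curve. The first term of (1) is the regret of keeping the quality attained at that point. The other two terms pay for uniform exploration and for the budgets of the other experts.

### Learn, Audit and Exploit

*Learning:* The player first plays uniformly for $2Kn$ rounds. Each round is passed to a copy of each expert with probability $\pi(k_t|x_t)$, where $\pi$ is the current policy of that copy. This is the replay method of [16], [17].

*Audit:* The experts with a positive budget are then restarted and trained in phases. In phase $j$, expert $m$ is scheduled to take the steps $e_{m,j-1}<s\le e_{m,j}$, where
$$e_{m,0}=0,\qquad e_{m,j}=\min(T,2^jB_m).$$
As in [2] and [5], it is removed when it is certain to be more than its budget behind.

The difficulty is to make this test accurate. Using only each expert's own rounds leads to $\sqrt{MT}$. EXP4 cannot be run on the policies to be tested, because they do not exist until the expert has been trained. Pooling all past rounds gives biased estimates, because earlier rewards determined which policies were played.

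We therefore shuffle the experts and process them in groups of sizes $1,2,4,\dots$. After group $h$, every policy it used is played once more, which gives a fresh *pool* $P_h$ of observations. Let $N_h(x,k)$ be the sum of $\pi(k|x)$ over these policies. We also set $P_0=\emptyset$ and $N_0=0$. An expert of group $i$ is tested with *each* of the pools $h<i$.

At step $s$, expert $m$ has one *audit* observation for each of its steps in the current phase. These observations are never shown to it. Put
$$O(x,k)=\sum_{e_{m,j-1}<s'\le s}\pi_{m,s'}(k|x),\qquad w=\frac{O}{O+N_h},$$
$$\hat Y=\hat Y_m+\sum w(x,k)\,y,\qquad \hat V=\hat V_m+\sum w(x,k)^2 .\tag{2}$$
The sums in (2) run over the observations $(x,k,y)$ of this audit and of $P_h$. The values $\hat Y_m,\hat V_m$ are stored from earlier phases. The weight $w$ is the balance heuristic of multiple importance sampling [18]. Given a threshold $\theta_{j-1}$, the test is *passed* if
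$$\hat Y+5\sqrt{L\hat V}+8L+B_m\ \ge\ s\,\theta_{j-1}.\tag{3}$$

*Exploitation:* Each phase ends with a run of EXP4.P [9] on all the policies seen so far. This run provides the next threshold.

**Algorithm 1** LEARN, AUDIT AND EXPLOIT (LAE)

```
input: a tuning (n, B_1, ..., B_M); the game stops after round T
Play uniformly for 2Kn rounds, with replay to a copy of each expert
Π = {uniform policy} ∪ {policies produced by these copies}
S = {m : B_m > 0}; restart these experts; θ_0 = 0; stored values = 0
For j = 1, 2, ...
  Shuffle S uniformly and cut it into groups G_1, G_2, ...
    of sizes 1, 2, 4, ... (the last group may be smaller)
  For each group G_i, in order
    For each m in G_i
      For s = e_{m,j-1} + 1, ..., e_{m,j}
        Add π_{m,s} to Π
        Play π_{m,s} and keep the observation            (audit)
        Play π_{m,s} and give the observation to m       (training)
        If (3) fails for some h < i, remove m from S and exit this loop
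      If m is still in S, store the values (2) obtained with h = i - 1
    Play again, in order, all policies of G_i in phase j (pool P_i)
  Run EXP4.P on Π for τ_j = 64 K L 4^j rounds
  θ_j = (average reward of this run) - sqrt(L / τ_j)
```

LAE only runs the experts and evaluates their policies, a polynomial number of times.

### Analysis of LAE

Let $J$ be the first $j\ge1$ with $\tau_j\ge T$. For the analysis we let LAE continue to the end of phase $J$, although only the first $T$ rounds count. Define
$$V(O,N)=\sum_k\mathbb E_x\frac{O(x,k)^2}{O(x,k)+N(x,k)} .$$

*Lemma 1:* For a test of expert $m$ at step $s$, let $Y=\sum_{i\le s}\mu_m(i)$. Let $V$ be the sum, over the phases so far, of $V(O,N)$ for the pairs $(O,N)$ used to compute $\hat Y$. With probability at least $1-1/T$, every test satisfies
$$Y\ \le\ \hat Y+5\sqrt{L\hat V}+8L\ \le\ Y+10\sqrt{LV}+18L .$$

The next lemma removes the dependence on $M$. For $m$ in group $i$ of phase $j$, let $V_{m,j}=V(O_m,N_{i-1})$, where $O_m$ is the final value of $O$ for $m$ in that phase. Set $V_{m,j}=0$ if $m$ does not enter phase $j$.

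*Lemma 2:* Fix an expert $m^*$ and let $\bar B=\sum_{m\ne m^*}B_m$. For every phase $j$,
$$\mathbb E\sum_{m\neq m^*}\sqrt{V_{m,j}}\ \le\ 5\sqrt{K2^j\bar B}.$$

An expert in a later group faces more tests, so it plays only policies that it would also have played in the previous group. The previous group is a random sample of the remaining experts, and so it covers these policies on average. This last step is the argument used in [19] to estimate leverage scores from a uniform sample.

*Theorem 1:* For every tuning, every $m$ and every regret curve $R$, the profile of LAE satisfies
$$\rho_m(R)\le900\,\big(U_m(R)+\Lambda\big).$$

The two lemmas and the theorem are proved in the appendix.

## IV. SELECTION OF LEARNING EXPERTS AS A CHOICE OF BUDGETS

We now consider an arbitrary selection algorithm with profile $\rho$. The next lemma says that if it promises to profit from several experts, then it pays for training each of them, even when none turns out to be useful.

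*Lemma 3:* Let $S$ be a set of experts. For each $m\in S$, let $R_m$ be a regret curve, let $s_m\le T$, and put $b_m=R_m(s_m)$ and $\epsilon_m=b_m/s_m$. Assume that $b_m\ge L$ for all $m\in S$ and that $\sum_{m\in S}\epsilon_m\le K-1$.

(i) For every $m\in S$, $\rho_m(R_m)\ge b_m/256$.

(ii) If $\rho_m(R_m)<T\epsilon_m/128$ for every $m\in S$, then every $m_0\notin S$ satisfies
$$\sum_{m\in S}b_m\le128\,\rho_{m_0}(0).$$

In the proof, each expert looks after its own set of context-action pairs, where the rewards may be a hidden parity of the context. They cannot be told from noise until that set has been explored about $b_m$ times. The safe but uninformative action is borrowed from apple tasting [20] and from [15]. Adding up the costs of many alternatives in one reference environment follows [14].

*Theorem 2:* For every selection algorithm there is a tuning such that, for every $m$ and every regret curve $R$,
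$$U_m(R)\le1280\,\rho_m(R)+3\Lambda .$$

Both proofs are in the appendix. Theorems 1 and 2 together give our main result.

*Theorem 3 (complete class):* For every selection algorithm, with profile $\rho$, there is one tuning of LAE such that
$$\rho^{\mathrm{LAE}}_m(R)\ \le\ C\Big(\rho_m(R)+\sqrt{KT\log(MT)}\Big)$$
for all experts $m$ and all regret curves $R$.

## V. APPLICATION TO KNOWN AND UNKNOWN REGRET CURVES

### Known Curves

For curves $R_1,\dots,R_M$, let
$$\Psi=\min_{n\ge0,\ s_1,\dots,s_M\le T}\Big\{T\max_m\frac{R_m(s_m)}{s_m}+Kn+\sum_{m:\,s_m>n}R_m(s_m)\Big\}.$$

*Corollary 1:* With the infimum taken over all selection algorithms,
$$c\Psi-C\Lambda\ \le\ \inf\max_m\rho_m(R_m)\ \le\ C(\Psi+\Lambda).$$

So it is optimal to train the fast experts together and the slow ones separately. When all curves equal $R$,
$$\Psi=\min_{s\le T}\Big\{T\frac{R(s)}s+\min\big(Ks,\ MR(s)\big)\Big\}.\tag{4}$$
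Balancing the terms of (4) gives Table I.

TABLE I: Minimax regret, up to constant factors and an additive $O(\Lambda)$.

| Curve $R(s)$ | Minimax regret |
|---|---|
| $\min(s,B)$, $B\ge1$ | $\min\{T,\ MB,\ \sqrt{KBT}\}$ |
| $s^\alpha$, $0\le\alpha<1$ | $\min\{M^{1-\alpha}T^\alpha,\ K^{\frac{1-\alpha}{2-\alpha}}T^{\frac1{2-\alpha}}\}$ |
| $\sqrt s$ | $\min\{\sqrt{MT},\ K^{1/3}T^{2/3}\}$ |

The last row answers the question of [3] for experts described by their solo runs: a $\sqrt T$ rate and a logarithmic dependence on $M$ are incompatible.

The first row gives the optimal dependence on the budget. The bound $O(\sqrt{MT\log M})+B$ of [2] assumes that every expert stays within its budget over all $T$ rounds, whichever expert is selected. No method of sharing can derive this from a solo budget. For $K=2$, $M=T^{1/4}$ and $B=\sqrt T$, that bound is about $T^{5/8}$, while the minimax regret is of order $T^{3/4}$.

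### Unknown Curves

For $r\ge\Lambda$, let
$$\Psi_r(R)=r+T\min\Big\{\frac{R(s)}s:\ s\le T,\ \min\big(Ks,MR(s)\big)\le r\Big\}.$$

*Corollary 2:* LAE can be tuned from $r$, without knowledge of any curve, so that $\rho_m(R)\le C\Psi_r(R)$ for all $m$ and $R$. Conversely, suppose that an algorithm has $\rho_m(0)\le r$ for all $m$. Then there is an $m$ such that $\Psi_{Cr}(R)\le C'(\rho_m(R)+r)$ for all $R$.

For an unknown budget $B$, we have $\Psi_r\le2r$ as long as $MB\le r$. Beyond this point, $\Psi_r$ is of order $r+\min(T,KBT/r)$. Underestimating the budget by a large enough constant factor can thus raise the regret of any algorithm from order $r$ to order $KT/M$. The experiments of [2] show a similar sensitivity to underestimation.

For $R(s)=\min(s,d\sqrt s)$ with an unknown $d\ge1$, the order of $\Psi_r$ is
$$r+\min\big\{T,\ d^2MT/r,\ dT\sqrt{K/r}\big\}.$$
At $r=\sqrt{MT}$, the middle term is the rate $d^2\sqrt{MT}$ found in [6] and [15]. The last term is the only improvement that sharing can bring.

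## VI. CONCLUSION

We have characterized the guarantees attainable when selecting among learning experts on i.i.d. data. The statistical cost of comparing the experts is essentially that of comparing fixed policies. The rest is the cost of training them, and it is paid through a common uniform phase or through individual budgets.

The characterization does not resolve regrets below $\Lambda$, such as gap-dependent logarithmic rates, and we have not optimized its constants. It concerns guarantees stated in terms of solo runs. Experts with more known structure can be cheaper to combine ([11], [12]).

## REFERENCES

[1] J. Langford and T. Zhang, "The epoch-greedy algorithm for contextual multi-armed bandits," in *NIPS*, 2007.

[2] R. Allesiardo and R. Féraud, "Selection of learning experts," in *IJCNN*, 2017.

[3] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," in *COLT*, 2017.

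[4] A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, and C. Szepesvári, "Model selection in contextual stochastic bandit problems," in *NeurIPS*, 2020.

[5] A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett, "Regret bound balancing and elimination for model selection in bandits and RL," arXiv:2012.13045, 2020.

[6] A. Pacchiano, C. Dann, and C. Gentile, "Data-driven online model selection with regret guarantees," arXiv:2306.02869, 2023.

[7] A. F. Bibaut, A. Chambaz, and M. J. van der Laan, "Rate-adaptive model selection over a collection of black-box contextual bandit algorithms," arXiv:2006.03632, 2020.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[9] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire, "Contextual bandit algorithms with supervised learning guarantees," in *AISTATS*, 2011.

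[10] O.-A. Maillard and R. Munos, "Adaptive bandits: Towards the best history-dependent strategy," in *AISTATS*, 2011.

[11] H. Luo, M. Zhang, P. Zhao, and Z.-H. Zhou, "Corralling a larger band of bandits: A case study on switching regret for linear bandits," in *COLT*, 2022.

[12] P. Kassraie, N. Emmenegger, A. Krause, and A. Pacchiano, "Anytime model selection in linear bandits," in *NeurIPS*, 2023.

[13] A. Afshar, Y. Zhang, and A. Pacchiano, "Bayesian online model selection," arXiv:2602.17958, 2026.

[14] T. Lattimore, "The Pareto regret frontier for bandits," in *NIPS*, 2015.

[15] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," in *NeurIPS*, 2021.

[16] L. Li, W. Chu, J. Langford, and X. Wang, "Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms," in *WSDM*, 2011.

[17] M. Dudík, D. Erhan, J. Langford, and L. Li, "Sample-efficient nonstationary policy evaluation for contextual bandits," in *UAI*, 2012.

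[18] E. Veach and L. J. Guibas, "Optimally combining sampling techniques for Monte Carlo rendering," in *SIGGRAPH*, 1995.

[19] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *ITCS*, 2015.

[20] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Information and Computation*, vol. 161, no. 2, 2000.

## APPENDIX

In the analysis of LAE we draw the randomness in advance on independent *tapes*. An entry of a tape is a sample of $D$ together with the randomness used to draw an action. Each expert has a training tape, which includes its seed, and an audit tape. The uniform phase, each pool and each run of EXP4.P have their own tapes.

Each round reads the next unused entry of a tape chosen before its context is seen, so the law of the game is unchanged. The training tape of $m$ determines $\pi_{m,1},\dots,\pi_{m,T}$, and these have the law of a solo run. The shuffles are independent of all tapes.

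### Proof of Lemma 1

Let $\xi_t\in[0,1]$ be a finite adapted sequence with conditional means $a_t$. Let $u_t$ be predictable upper bounds on its conditional second moments, and let $\lambda\in(0,1]$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the two processes $\exp(\pm\lambda\sum(\xi_t-a_t)-\lambda^2\sum u_t)$ are supermartingales. Hence, with probability at least $1-2e^{-L}$,
$$\Big|\sum_t(\xi_t-a_t)\Big|\le\lambda\sum_tu_t+\frac L\lambda .\tag{5}$$

Condition on the training tapes. Fix $m$, $s$ and $h$, and let $j$ be the phase in which step $s$ of $m$ is scheduled. We assign a weight function $w_t$ to each round.

- Suppose that $m$ is in group $i$ of a phase $j'<j$. Let $O$ be the sum of all its policies scheduled for that phase. The rounds of $P_{i-1}$ and the audit rounds of $m$ get the weight $O/(O+N_{i-1})$.
- If $m$ is in a group $i>h$ of phase $j$, do the same with the steps of that phase up to $s$ and with the pool $P_h$.
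- All other rounds get weight zero.

Each $w_t$ is known before round $t$. Indeed, $O$ is fixed by the conditioning, and the groups are drawn at the start of the phase. The function $N$ of a pool is fixed before the first round of that pool, which precedes the audit of $m$.

Suppose that the test $(m,s,h)$ is performed. Then
$$\hat Y=\sum_tw_t(x_t,k_t)\,y_{k_t}(t),\qquad \hat V=\sum_tw_t(x_t,k_t)^2 .$$
In each phase, the policies of the weighted rounds add up to $O+N$. The conditional means of that phase's terms of $\hat Y$ therefore add up to
$$\sum_k\mathbb E_D\big[(O+N)\,w\,y_k\big]=\sum_k\mathbb E_D\big[O\,y_k\big].$$
Summing over the phases gives $Y$. In the same way, the conditional means of the terms of $\hat V$ add up to $V$, and $V\le s\le T$. Since $0\le w_t\le1$, these last means bound the conditional second moments of the terms of both sums.

Apply (5) to $\hat Y$ for each $\lambda\in\{1,2^{-1},\dots,2^{-T}\}$, and to $\hat V$ with $\lambda=1/2$. There are at most $M^2T$ triples $(m,s,h)$, so the total failure probability is at most $6M^2T^2e^{-L}\le1/T$.

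One value of $\lambda$ lies in $[\lambda^*/2,\lambda^*]$, where $\lambda^*=\min(1,\sqrt{L/V})$. Thus every performed test satisfies
$$|\hat Y-Y|\le3\sqrt{LV}+2L,\qquad|\hat V-V|\le V/2+2L .$$
The second inequality gives $V\le2\hat V+4L$ and $\hat V\le\frac32V+2L$. Therefore
$$3\sqrt{LV}+2L\ \le\ 5\sqrt{L\hat V}+8L\ \le\ 7\sqrt{LV}+16L,$$
and the lemma follows. □

### Proof of Lemma 2

Condition on all tapes and on the earlier phases, so that only the shuffle of phase $j$ is random. Let $S$ be the set of experts that enter this phase. For $m\in G_i$, put
$$\ell_m=\sum_k\mathbb E_x\frac{O_m(x,k)}{O_m(x,k)+N_{i-1}(x,k)} .$$
Since $O_m\le2^jB_m$ everywhere, we have $V_{m,j}\le2^jB_m\ell_m$.

We claim that $\mathbb E\sum_{m\in G_i}\ell_m\le2K$ for every group. For $G_1$ this follows from $\ell_m\le K$.

Consider a nonempty group $G_{i+1}$, so that $|G_i|=2^{i-1}$. Condition also on the ordered groups $G_1,\dots,G_{i-1}$. This fixes $P_h$ and $N_h$ for all $h<i$. For each expert $m$ not yet placed, let $\bar O_m$ be the final value of $O$ that it would have in group $i$. This value depends only on the tapes and stored values of $m$, on $\theta_{j-1}$ and on these pools. It is therefore fixed by the conditioning.

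If $m\in G_i$, then $O_m=\bar O_m$, so $N_i=\sum_{m\in G_i}\bar O_m$. If $m\in G_{i+1}$, it faces the same tests and one more at each step, so $O_m\le\bar O_m$ everywhere.

Let $m$ be the expert at a given position of $G_{i+1}$. This expert and the members of $G_i$ are exchangeable. The map $o\mapsto o/(o+N_i)$ is nondecreasing, so for every $(x,k)$,
$$\mathbb E\frac{O_m}{O_m+N_i}\le\mathbb E\frac{\bar O_m}{\bar O_m+\sum_{m'\in G_i}\bar O_{m'}}\le\frac1{|G_i|+1}.$$
Averaging over $x$, and summing over $k$ and over the at most $2|G_i|$ positions, proves the claim.

Each expert of $S$ lies in $G_i$ with probability $|G_i|/|S|$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{m\in G_i\setminus\{m^*\}}\sqrt{V_{m,j}}\le\Big(\mathbb E\sum_{m\in G_i\setminus\{m^*\}}2^jB_m\Big)^{1/2}\Big(\mathbb E\sum_{m\in G_i}\ell_m\Big)^{1/2}\le\sqrt{2K2^j\bar B\,\frac{|G_i|}{|S|}} .$$
If there are $I$ groups, then $|S|\ge2^{I-1}$, so $|G_i|/|S|\le2^{i-I}$. Summing over $i$ and using $\sqrt2/(1-2^{-1/2})<5$ completes the proof. □

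### Proof of Theorem 1

Suppose that $m^*$ reaches $\mu$ along $R$. Write
$$s^*=s_{m^*}(R),\qquad\epsilon=R(s^*)/s^*,\qquad\mu^\circ=\mu-\epsilon .$$
We may assume $2Kn<T$, since otherwise the bound is trivial. Let $\pi_t$ be the policy used at round $t$. It is chosen before $x_t$ is seen, so the regret equals
$$T\epsilon+\mathbb E\sum_{t\le T}\big(\mu^\circ-\mu(\pi_t)\big).$$
We call $\mu^\circ-\mu(\pi_t)$ the *deficit* of round $t$.

Let $v_j$ be the largest mean reward in $\Pi$ during the $j$-th run of EXP4.P. Let $v_0$ be this value just after the uniform phase. The sequence $v_j$ is nondecreasing. From the definition of $J$ and $KL\le T$, we also have $KL2^J\le2\Lambda$.

*Step 1: the exploitation runs.* We use the guarantee of EXP4.P [9, Theorem 2]. Suppose it is run for $\tau\ge K\log(|\Pi|/\delta)$ rounds on a set $\Pi$ that contains the uniform policy. Then, with probability at least $1-\delta$, its total reward is at least that of every policy of $\Pi$ minus $6\sqrt{K\tau\log(|\Pi|/\delta)}$. At each round it plays a mixture of policies of $\Pi$, with weights fixed before the context is seen.

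Here $|\Pi|\le2MT+1$. We take $\delta=e^{-L/2}$, so that $\log(|\Pi|/\delta)\le L$. By the Azuma–Hoeffding inequality, the total rewards of the run and of the best policy are within $\sqrt{\tau_jL}$ of the sums of their conditional means, except with probability $4e^{-2L}$. Moreover $8\sqrt{KL/\tau_j}=2^{-j}$. So, with probability at least $1-1/T$, for all $1\le j\le J$,
$$v_j-2^{-j}\le\theta_j\le v_j,\qquad\sum_{t\in\text{run }j}\big(v_j-\mu(\pi_t)\big)\le2^{-j}\tau_j .\tag{6}$$
The terms of this sum are nonnegative. The bounds on $\theta_j$ also hold for $j=0$.

*Step 2: the good event.* In the uniform phase, the copy of $m^*$ accepts each round with probability $1/K$, whatever $(x_t,y(t))$ and the past may be. Given acceptance, the action is distributed according to its policy. The copy therefore performs the beginning of a solo run. Since $n\ge\Lambda/K\ge L$, Chernoff's bound shows that it accepts at least $n$ rounds, except with probability $e^{-L/4}\le1/T$.

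Assume that this happens, that both runs of $m^*$ obey $R$, and that (6) and the conclusion of Lemma 1 hold. This event fails with probability at most $5/T$, which adds at most $5$ to the regret.

We have $R(s)\le R(s^*)$ for $s\le s^*$, and $R(s)\le\epsilon s$ for $s\ge s^*$. Hence, for all $s\le T$,
$$\sum_{i\le s}\big(\mu^\circ-\mu_{m^*}(i)\big)\le R(s)-\epsilon s\le R(s^*)\le T\epsilon .\tag{7}$$

*Step 3: $v_j\ge\mu^\circ-2^{-j}$ for all $j$.* This is trivial for $j=0$.

If $s^*\le n$, the first $s^*$ policies of the replayed copy have average mean reward at least $\mu^\circ$, so $v_0\ge\mu^\circ$. If $R(s^*)=0$, its first policy already has mean reward at least $\mu$.

In the remaining case, $0<R(s^*)\le B_{m^*}$. Suppose that $m^*$ fails a test at step $s$ of a phase $j'\le j$. By Lemma 1 and (7),
$$s\,\theta_{j'-1}>Y+B_{m^*}\ge s\mu^\circ,$$
so $v_j\ge\theta_{j'-1}>\mu^\circ$.

Otherwise $m^*$ completes $e_{m^*,j}$ steps. If $e_{m^*,j}=2^jB_{m^*}$, then (7) shows that one of its policies has mean reward at least $\mu^\circ-2^{-j}$. If $e_{m^*,j}=T$, one of them has mean reward at least $\mu-R(T)/T\ge\mu^\circ$.

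*Step 4: the deficit of another expert.* Let $m\ne m^*$ pass its tests at step $s$ of phase $j$. By (6) and Step 3, $\theta_{j-1}\ge\mu^\circ-4\cdot2^{-j}$. Also $s\le2^jB_m$ and $L\le B_m$.

Consider its test with the most recent pool. Since $V(O,N)$ is nondecreasing in $O$, this test has $V\le\sum_{j'}V_{m,j'}$. Then (3) and Lemma 1 give
$$\sum_{i\le s}\big(\mu^\circ-\mu_m(i)\big)\le4B_m+B_m+18L+10\sqrt{LV}\le23B_m+10\sqrt L\sum_{j'\le J}\sqrt{V_{m,j'}} .$$
Only the last step of $m$ can fail a test, and that step adds at most $1\le B_m$. So every initial segment of the steps taken by $m$ has total deficit at most
$$24B_m+10\sqrt L\sum_{j\le J}\sqrt{V_{m,j}} .\tag{8}$$

*Step 5: summation over the first $T$ rounds.* The uniform phase has deficit at most $2Kn$.

By (6) and Step 3, any initial segment of the $j$-th run of EXP4.P has deficit at most $2\cdot2^{-j}\tau_j=128KL2^j$. These bounds add up to at most $512\Lambda$.

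All other rounds are audit, training or pool rounds of some expert $m$. The rounds of each of these three kinds play an initial segment of the steps taken by $m$. Their deficit is bounded by (7) or (8). By Lemma 2,
$$\sqrt L\ \mathbb E\sum_{j\le J}\sum_{m\ne m^*}\sqrt{V_{m,j}}\le18\sqrt{KL2^J\bar B}\le18\sqrt{2\Lambda\bar B}.$$
The regret is therefore at most
$$4T\epsilon+2Kn+512\Lambda+72\bar B+540\sqrt{2\Lambda\bar B}+5 .$$
Since $540\sqrt{2\Lambda\bar B}\le382(\Lambda+\bar B)$, this is at most $900(U_{m^*}(R)+\Lambda)$. □

### Proof of Lemma 3

*The environments.* For $m\in S$, let $q_m=\lfloor b_m/8\rfloor$ and $d_m=2q_m$. Note that $q_m\ge b_m/16$.

A context is a pair $x=(u,z)$, where $u$ is uniform on $[0,1)$ and $z$ is independent of $u$ and uniform on $\mathbb F_2^T$. Let $z^{(m)}$ consist of the first $d_m$ coordinates of $z$.

Choose disjoint half-open intervals $I_m\subset[0,K-1)$ of lengths $\epsilon_m\le1$. For $k<K$, the pair $(x,k)$ belongs to *cell* $m$ if $u+k-1\in I_m$. The cells are disjoint. A context has at most one action in cell $m$, and it has one with probability $\epsilon_m$.

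Action $K$ always pays $3/4$. Under $D_0$, every other action pays an independent fair bit. For $\sigma\in\mathbb F_2^{d_m}$, the distribution $D_{m,\sigma}$ is the same, except that the reward in cell $m$ is the parity $\langle\sigma,z^{(m)}\rangle\in\{0,1\}$. For $\sigma\ne0$, the optimal policy plays in cell $m$ when the parity is $1$, and plays $K$ otherwise. Its mean reward is $3/4+\epsilon_m/8$.

*The experts.* Experts outside $S$ always play $K$. Expert $m\in S$ plays $K$ unless the context has an action in cell $m$. In that case:

- If $z^{(m)}$ is outside the span of its stored vectors, it plays that action and stores the vector with its reward.
- Otherwise it predicts the reward by linearity. It plays that action if the prediction is $1$, and plays $K$ if not.

The same experts are used in all the environments.

Under $D_{m,\sigma}$ with $\sigma\neq0$, each policy of expert $m$ is within $\epsilon_m$ of optimal. It is optimal once the stored vectors span $\mathbb F_2^{d_m}$. Among the first $s_m$ contexts, at least $b_m/2$ have an action in cell $m$, except with probability $e^{-b_m/8}$. That many uniform vectors fail to span the space with probability at most $2^{d_m-b_m/2}\le2^{-b_m/4}$. Since $b_m\ge L$, these two probabilities add up to at most $1/T$.

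Outside these events, the regret of the solo run after $s$ steps is at most $\epsilon_m\min(s,s_m)\le R_m(s)$. So expert $m$ reaches $3/4+\epsilon_m/8$ along $R_m$.

*Indistinguishability.* Let $\mathbb P_0$ be the law of the game under $D_0$. Let $\mathbb P_m$ be its law under $D_{m,\sigma}$, with $\sigma$ uniform among the nonzero vectors. Let $Q_m$ be the number of plays in cell $m$. Stop the player's history just after the $q_m$-th such play, or at time $T$.

First let $\sigma$ be uniform on the whole space. If a vector is outside the span of those already played in the cell, its parity is a fair bit given the history, exactly as under $D_0$. Before stopping, each new context has its vector inside this span with probability at most $2^{q_m-d_m}=2^{-q_m}$. So the two stopped histories can be coupled to agree, except with probability $T2^{-q_m}$.

Excluding $\sigma=0$ changes the law by at most $2^{-d_m}$. The total variation distance between the stopped histories under $\mathbb P_0$ and $\mathbb P_m$ is thus at most $(T+1)2^{-q_m}\le1/8$.

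*Two cases.* Under $\mathbb P_m$, let $Z$ count the rounds whose context has an action in cell $m$ with reward $1$. Then $Z$ is binomial with parameters $T$ and $\epsilon_m/2$. Let $F$ count the zero rewards among the first $q_m$ plays in the cell.

Compared with the optimal policy, missing a reward $1$ in the cell loses at least $1/4$ in expectation. Receiving a reward $0$ there loses $3/4$. No round gains in expectation. Hence
$$\rho_m(R_m)\ge\tfrac14\,\mathbb E_m(Z-Q_m)_++\tfrac34\,\mathbb E_mF .$$

*Case A: $\mathbb P_0(Q_m<q_m)\ge1/2$.* Then $\mathbb P_m(Q_m<q_m)\ge3/8$. Since $T\epsilon_m\ge b_m\ge L$, we also have
$$\mathbb P_m(Z<T\epsilon_m/4)\le e^{-T\epsilon_m/16}\le1/8,\qquad q_m\le T\epsilon_m/8 .$$
So $Z-Q_m\ge T\epsilon_m/8$ with probability at least $1/4$. This gives $\rho_m(R_m)\ge T\epsilon_m/128\ge b_m/128$.

*Case B: $\mathbb P_0(Q_m\ge q_m)>1/2$.* Then $\mathbb E_0F=\frac12\mathbb E_0\min(Q_m,q_m)\ge q_m/4$. The variable $F\in[0,q_m]$ is a function of the stopped history, so $\mathbb E_mF\ge q_m/8$. This gives $\rho_m(R_m)\ge3q_m/32\ge b_m/256$.

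The two cases prove (i).

Under the hypothesis of (ii), every $m\in S$ is in Case B, so $\mathbb E_0Q_m\ge q_m/2\ge b_m/32$. Under $D_0$, expert $m_0$ reaches $3/4$ along $R=0$, and each play of an action other than $K$ loses $1/4$ in expectation. Since the cells are disjoint,
$$\rho_{m_0}(0)\ge\frac14\sum_{m\in S}\mathbb E_0Q_m\ge\frac1{128}\sum_{m\in S}b_m .\qquad\square$$

### Proof of Theorem 2

Number the experts so that $\rho_1(0)\le\rho_2(0)\le\dots\le\rho_M(0)$. Put $r_1=\rho_1(0)$, $r_2=\rho_2(0)$ and
$$n=\big\lceil\max(512\,r_1,\Lambda)/K\big\rceil .$$
Say that a pair $(R,s)$ is *served* for expert $m$ if
$$n<s\le T,\qquad R(s)\ge L,\qquad\rho_m(R)<\frac{T\,R(s)}{128\,s}.$$
Let $\beta_m$ be the supremum of $R(s)$ over these pairs, and let $\beta_m=0$ if there are none. Set $B_m=\lceil\beta_m\rceil\le2\beta_m$. This defines a tuning.

*The budgets are paid for.* We have $R(s)/s\le1\le K-1$, so Lemma 3(ii) applies to any single served pair. Taking $m_0=2$ gives $\beta_1\le128r_2$. Taking $m_0=1$ gives $\beta_m\le128r_1$ for $m\ge2$.

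We claim that in fact
$$\sum_{m\ge2}\beta_m\le128\,r_1 .$$
Otherwise, there are served pairs $(R_m,s_m)$, for $m$ in some set $S\subset\{2,\dots,M\}$, whose values $b_m=R_m(s_m)$ add up to more than $128r_1$. Remove experts from $S$ until it is minimal with this property. Each $b_m$ is at most $128r_1$, so $\sum_{m\in S}b_m\le256r_1$. It follows that
$$\sum_{m\in S}\frac{b_m}{s_m}\le\frac{256\,r_1}n\le\frac K2\le K-1 .$$
Lemma 3(ii) with $m_0=1$ then gives $\sum_{m\in S}b_m\le128r_1$, a contradiction.

Therefore $\sum_{m'\ne m}B_{m'}$ is at most $256r_1$ for $m=1$, and at most $256(r_1+r_2)$ for $m\ge2$. In both cases it is at most $512\rho_m(R)$. Since $K\le\Lambda$, we also have $Kn\le512\rho_m(R)+2\Lambda$.

*The algorithm goes no further along a curve than the tuning.* Fix $m$ and $R$. Let $s^*=s_m(R)$ and $\epsilon=R(s^*)/s^*$.

If $s^*=T$, then Lemma 3(i) gives $T\epsilon=R(T)\le\max\{L,256\rho_m(R)\}$.

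If $s^*<T$, then $s=s^*+1$ satisfies $s>n$ and $R(s)>B_m$. So $(R,s)$ is not served, which leaves two possibilities:

- $R(s)<L$. Since $s^*\ge n$, we get $T\epsilon\le TL/n\le\Lambda$.
- $\rho_m(R)\ge TR(s)/(128s)\ge T\epsilon/256$.

In all cases $T\epsilon\le256\rho_m(R)+\Lambda$, because $L\le\Lambda$. Adding the three terms of (1) proves the theorem. □

### Proof of Corollaries 1 and 2

*Rounding.* Let $n_0,b_1,\dots,b_M\ge0$ be real numbers. Put $n=\lceil\max(n_0,\Lambda/K)\rceil$. Put $B_m=\lceil b_m\rceil$ if $b_m\ge L$, and $B_m=0$ otherwise.

Take any $s\le T$ such that $s\le n_0$ or $R(s)\le b_m$. Then either $s\le s_m(R)$, or $s>n$ and $R(s)<L$. In the second case $TR(n)/n\le\Lambda$. In both cases,
$$U_m(R)\le T\frac{R(s)}s+Kn_0+2\sum_{m'}b_{m'}+3\Lambda .\tag{9}$$

*Corollary 1.* For the upper bound, take a minimizer $(n_0,s_1,\dots,s_M)$ of $\Psi$. Let $b_m=R_m(s_m)$ if $s_m>n_0$, and $b_m=0$ otherwise. Then apply (9) and Theorem 1.

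For the lower bound, take the tuning of Theorem 2 and put $s_m=s_m(R_m)$. If $s_m>n$, then $R_m(s_m)\le B_m$. Also $\sum_mB_m\le U_1(R_1)+U_2(R_2)$. Hence $\Psi\le3\max_mU_m(R_m)$, and Theorem 2 gives the bound.

To obtain (4), let $s=\min_ms_m$ in the definition of $\Psi$. Either $s\le n$, or the last sum is at least $MR(s)$. Conversely, one may take all $s_m$ equal to $s$, with $n=s$ or $n=0$.

*Corollary 2.* For the upper bound, apply (9) with $n_0=r/K$ and $b_m=r/M$, and then Theorem 1.

For the converse, take the tuning of Theorem 2 and let $m$ have the smallest budget. Then
$$Kn+\tfrac12MB_m\le U_m(0)\le1283\,r .$$
So, for every $R$, the step $s=s_m(R)$ satisfies $\min(Ks,MR(s))\le2566\,r$. This gives $\Psi_{2566r}(R)\le2566\,r+U_m(R)$, and Theorem 2 completes the proof. □
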